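# Renyi Entropy Estimation for Many Features at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Obremski and Skorski (RANDOM 2017) showed that Renyi entropy of integer order $\alpha\geqslant 2$ can be estimated from $O(2^{(1-1/\alpha)h})$ samples when it is at most $h$, whatever the alphabet. We ask when one sample gives the entropy of $f(X)$, truncated at $h$, simultaneously for all maps $f$ in a given class. The answer depends on the star forests that the class shatters through the relation $f(x)=f(y)$. For a fixed integer order, small accuracy and constant error probability, we prove the following.

- Let $d(r)$ be the largest $d$ such that $r$ disjoint stars with $d$ leaves each are shattered. Simultaneous estimation multiplies the sample size by $\max_{r\leqslant 2^h} d(r)\,r^{1/\alpha}$, up to a factor $O(h^3)$. The upper bound holds for every class and uses the usual falling-power estimator. The lower bound holds for every estimator, provided that any finitely many maps of the class are injective on arbitrarily large common sets.
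- With no assumption on the class, only four growth rates in $h$ occur, up to a factor $O(h)$: bounded, $2^{(1-1/\alpha)h}$, $2^h$ and infinite.

For example, histograms with an arbitrary bin offset have the rate $2^{(1-1/\alpha)h}$, while histograms with an arbitrary bin width have the rate $2^h$.

**Keywords and phrases** Renyi entropy, sample complexity, uniform convergence, VC dimension, U-statistics

## 1 Introduction

### 1.1 Renyi Entropy of Features

In applications one often needs the entropy of a *feature* $f(X)$ of a record $X$, such as a group of fields, an address prefix or a binned measurement. A feature of low entropy may indicate a network attack [9] or a weakness of a random source. A feature of high entropy may identify individuals in a database [7].

The feature is often chosen after looking at the data. The estimate must then be correct for all candidate features at the same time, and there may be infinitely many of them.

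### 1.2 Estimation and Sample Complexity

For a single distribution on $K$ symbols and an integer $\alpha\geqslant2$, Acharya, Orlitsky, Suresh and Tyagi [1] proved that $\Theta(K^{1-1/\alpha})$ samples are necessary and sufficient at small constant accuracy. Obremski and Skorski [13] replaced $K$ by $2^{H_\alpha}$ in the upper bound. Skórski [15] has since determined the joint dependence on the alphabet, order, accuracy and confidence. For non-integer orders see [2, 16].

The bound of [13] does not mention the alphabet, so it applies to each feature separately, on a domain of any size. This raises our question: *for which classes $\mathcal F$ does it hold for all $f\in\mathcal F$ at once, and what replaces it otherwise?* The natural estimator is Algorithm 1, which runs the estimator of [1, 13] for every feature on the same sample.

> **Algorithm 1: Estimation of Renyi entropy of a feature**
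>
> **Input:** integer $\alpha\geqslant2$, threshold $h$, samples $x_1,\dots,x_n$, a feature $f$ (which may depend on the samples)
> **Output:** an approximation to $\min(H_\alpha(f(X)),h)$
>
> 1. For each observed value $z$ of $f$, set $n_z\leftarrow\#\{j: f(x_j)=z\}$.
> 2. Set $M(f)\leftarrow\sum_z n_z^{\underline\alpha}/n^{\underline\alpha}$.
> 3. Return $\frac1{1-\alpha}\log\max\left(M(f),2^{(1-\alpha)h}\right)$.

Several known results give partial answers.

- A union bound over [15] costs a factor $\log|\mathcal F|$, and so applies only to finite classes.
- Hildebrant, Le, Ta and Vu [7] obtain the birthday rate for detecting collisions in all coordinate projections, again by a union bound.
- Relative approximations of VC classes [10] concern the probability of one set per hypothesis, which corresponds to features with one non-trivial cell.
- Bounds for U-processes [12, 5] are phrased through the complexity of the class of kernels. For $\alpha=2$ its VC dimension is the parameter $V$ defined below.
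- Closest to our question, Livni and Mansour [11] prove uniform convergence with *additive* error when their graph VC dimension is finite. For $\alpha=2$ this dimension is our $d(1)$. Entropy requires relative error, and their bound then asks for order $d(1)4^h$ samples.

We will see that neither $V$ nor $d(1)$ determines the sample complexity.

### 1.3 Our contribution

#### 1.3.1 Results

Say that $f$ *glues* a pair $\{x,y\}$ if $f(x)=f(y)$. A set of pairs is *shattered* if every subset of it is the set of pairs glued by some $f\in\mathcal F$. Let $V$ be the largest size of a shattered set. Let $d(r)$ be the largest $d$ such that some $r$ vertex-disjoint stars, with $d$ edges each, form a shattered set. Put
$$K=2^h,\qquad \Lambda_h=\max_{r\leqslant K}\ d(r)\,r^{1/\alpha}.$$
Below, $\alpha\geqslant2$ is a fixed integer, $h\geqslant4$, the error probability is $\epsilon\leqslant\frac13$, and the accuracy $\delta$ is below a constant depending on $\alpha$.

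**(a)** For every class, Algorithm 1 is correct for all features at once with
$$n=O\left(\delta^{-2}K^{1-\frac1\alpha}\left(h^2\Lambda_h+\log\tfrac1\epsilon\right)\right).$$
The term $h^2\Lambda_h$ can be replaced by $h\,d(1)^{1-1/\alpha}V^{1/\alpha}$ or by $h\,d(1)K^{1/\alpha}$ (Corollary 10).

**(b)** For every spread class (Definition 4), every estimator needs
$$n=\Omega\left(\delta^{-2}K^{1-\frac1\alpha}\left(h^{-\frac1{\alpha-1}}\Lambda_h+\log\tfrac1\epsilon\right)\right)$$
samples (Theorem 16). This bound holds for each such class, not only for the hardest one.

**(c)** Every class, spread or not, falls into one of the four rows of Table 1 (Theorem 17). In particular, no fixed class has an exponent strictly between $1-\frac1\alpha$ and $1$.

**(d)** For $h\geqslant20$, the worst case over classes with a given $V\geqslant1$ is $\Theta\left(\delta^{-2}K^{1-1/\alpha}(Vh+\log\frac1\epsilon)\right)$, with no logarithmic gap (Proposition 18).

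**Table 1** Sample complexity as $K=2^h$ grows. Here the constants depend on $\mathcal F,\alpha,\delta,\epsilon$.

| Class | Sample complexity | Example on $\mathbb R$ |
|---|---|---|
| $V<\infty$, boundedly many values per feature | $O(1)$ | thresholds |
| $V<\infty$, unboundedly many values | $\Omega(K^{1-1/\alpha})$ and $O(hK^{1-1/\alpha})$ | $\lfloor x+t\rfloor$, $0\leqslant t<1$ |
| $V=\infty$, $d(1)<\infty$ | $\Omega(K)$ and $O(hK)$ | $\lfloor sx\rfloor$, $1\leqslant s\leqslant2$ |
| $d(1)=\infty$ | $\infty$ | all binary maps |

The two middle examples have one real parameter each, yet their exponents differ. As another example, take the features that merge at most $k\leqslant K$ ranges of addresses and leave the other addresses alone. Here $d(1)\leqslant2$ and $V=\Theta(k)$, but the cost of simultaneity is $k^{1/\alpha}$, up to powers of $h$. The examples are verified in Appendix D.

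#### 1.3.2 Techniques

For the upper bound, the falling-power identity of [13] and Hoeffding's averaging argument [8] reduce the estimator to a multilinear form in $\alpha$ independent empirical distributions. We control the few cells with the largest errors in the $\ell_\alpha$ norm. Any $r$ cells can be described by $r$ anchor points and the pairs that meet them, which is how star forests arise. The remaining cells are light. They are handled through $V$ when the shattered matchings are small, and through their total mass otherwise.

For the lower bound, we encode random signs in the masses of the leaves of a shattered forest, and decode them by finding the feature whose power sum has grown most. The obstacle is that shattering says nothing about pairs outside the forest, so different stars may fall into one cell and hide the signal. The main step, Lemma 14, extracts from any optimal shattered forest a large one whose stars hardly interact.

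## 2 Preliminaries

We fix an integer $\alpha\geqslant2$. The constants in $O,\Omega,\Theta,\lesssim,\gtrsim$ depend only on $\alpha$, unless stated otherwise. We write $\log$ for the logarithm to base 2 and $z^{\underline\alpha}=z(z-1)\cdots(z-\alpha+1)$. Throughout, $h\geqslant4$ is an integer, $0<\epsilon\leqslant\frac13$, and
$$\beta=1-\tfrac1\alpha\geqslant\tfrac12,\qquad K=2^h,\qquad \tau=K^{-\beta}.$$

The class $\mathcal F$ consists of maps on a set $\mathcal X$. All distributions on $\mathcal X$ are discrete. The *cells* of $f$ are its non-empty fibers. We assume that $\mathcal F$ induces at least two different partitions, since otherwise we are in the setting of [13].

For a signed measure $\nu$, let $\nu_f=(\nu(C))_C$, where $C$ runs over the cells of $f$. For a vector $v$, let $\|v\|_{s,R}$ be the $\ell_s$ norm of its $R$ entries of largest absolute value. Moments of random variables are denoted by $\|\cdot\|_{L^q}$.

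▶ **Definition 1** (Truncated entropy). For $X\sim p$ let $P(f)=\|p_f\|_\alpha^\alpha$ and $H_\alpha(f(X))=\frac1{1-\alpha}\log P(f)$. The truncated entropy is
$$\min\left(H_\alpha(f(X)),h\right)=\tfrac1{1-\alpha}\log\max\left(P(f),\tau^\alpha\right).$$

Truncation has no effect on features with at most $K$ values.

▶ **Definition 2** (Simultaneous estimators). An estimator maps $n$ independent samples, possibly using randomness, to a function $\hat H:\mathcal F\to\mathbb R$. We let $n^*$ be the least $n$ for which some estimator satisfies, for every $p$ and with probability at least $1-\epsilon$,
$$\left|\hat H(f)-\min\left(H_\alpha(f(X)),h\right)\right|\leqslant\delta\quad\text{for all }f\in\mathcal F.$$

▶ **Definition 3** (Forests). An *$(r,d)$-forest* is a graph on points of $\mathcal X$ formed by $r$ vertex-disjoint stars, each with a center and $d$ leaves. We let $d(r)$ be the supremum of the $d$ for which the edges of some $(r,d)$-forest are shattered, and $0$ if there is no such $d$. Besides $V$ and $\Lambda_h$ from Section 1.3.1, we use
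$$D(r)=\sum_{i\leqslant r}d(i),\qquad \Sigma_h=\sum_{r\leqslant K}d(r)\,r^{-\beta}.$$

The sequence $d(r)$ is non-increasing and $d(1)\geqslant1$. In particular $D(kr)\leqslant kD(r)$ for integers $k\geqslant1$.

▶ **Definition 4** (Spread classes). A class is *spread* if for every finite subclass there are arbitrarily large sets on which all its members are injective.

A bound that grows with $K$ needs some condition of this kind, because a class of binary features never has entropy above 1.

## 3 Auxiliary Facts

The first three lemmas are proved in Appendix A. In Lemmas 5 and 6 we assume $d(1)<\infty$.

▶ **Lemma 5** (Shattered graphs).

(a) *A shattered set of pairs that all meet a given set of $r$ points has at most $D(r)+r$ elements.*

(b) *$r\,d(r)\leqslant V\leqslant2\sum_{i\geqslant1}d(i)$ for every $r$.*

(c) *$D(r)\leqslant2\Lambda_hr^\beta$ for $r\leqslant K$, and $\sum_{r\in\{1,2,4,\dots,K\}}D(r)r^{-\beta}\lesssim\Sigma_h$.*

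(d) *$\Lambda_h\leqslant\Sigma_h\lesssim\min\left(h\Lambda_h,\ d(1)K^{1/\alpha},\ d(1)^\beta V^{1/\alpha}\right)$.*

▶ **Lemma 6** (Traces of $r$ cells). *Let $|Y|\leqslant N$ and $D(r)+r\leqslant E\leqslant N$. Consider the tuples $(C_1\cap Y,\dots,C_r\cap Y)$ in which each $C_i$ is empty or is a cell of one common $f\in\mathcal F$. There are at most $(2erN/E)^{2E}$ such tuples.*

▶ **Lemma 7** (Covers, after Dudley [6]). *Let $a\geqslant e$ and $v\geqslant1$. Suppose that for all $N\geqslant v$ a family of sets has at most $(aN/v)^{2v}$ traces on any $N$ or fewer points. Then for every distribution $Q$ and $0<\eta\leqslant1$, the family contains an $\eta$-cover of itself in $L^1(Q)$ of size $(a/\eta)^{O(v)}$.*

We also use the following published inequality.

▶ **Lemma 8** (Local maximal inequality). *Let $\mathcal G$ be a class of functions with values in $[0,b]$, and let $a\geqslant e$ and $v\geqslant1$. Suppose that for all $Q$ and $0<\eta\leqslant1$, the class has an $\eta b$-cover in $L^1(Q)$ of size at most $(a/\eta)^v$. Suppose also that $\mathbb E_pg\leqslant sb$ for all $g\in\mathcal G$, where $0<s\leqslant1$. If $\mu$ is the empirical distribution of $m$ samples from $p$ and $q\geqslant1$, then*
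$$\Big\|\sup_{g\in\mathcal G}|\mathbb E_\mu g-\mathbb E_pg|\Big\|_{L^q}\lesssim b\left(\sqrt{\frac{s\ell}m}+\frac\ell m\right),\qquad \ell=v\ln\frac as+q.$$

For $q=1$ this is [4, Corollary 5.1] with variance bound $sb^2$, since $\|g-g'\|_{L^2(Q)}^2\leqslant b\|g-g'\|_{L^1(Q)}$. Higher moments follow by integrating Talagrand's inequality in the form of [3]. There is no issue of measurability, as $p$ is discrete.

## 4 Upper Bounds

▶ **Theorem 9** (Estimator Performance). *Let $d(1)<\infty$ and $0<\delta\leqslant1$. If $n$ exceeds a sufficiently large constant times $\delta^{-2}K^\beta(h\Sigma_h+\log\frac1\epsilon)$, then with probability at least $1-\epsilon$,*
$$|M(f)-P(f)|\leqslant\tfrac\delta4\max\left(P(f),\tau^\alpha\right)\quad\text{for all }f\in\mathcal F.$$

On this event $\max(M(f),\tau^\alpha)/\max(P(f),\tau^\alpha)$ is within $\delta/4$ of 1. Taking logarithms and using Lemma 5(d) gives the bound for entropy.

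▶ **Corollary 10.** *For $d(1)<\infty$ and $0<\delta\leqslant1$, Algorithm 1 attains*
$$n^*\lesssim\delta^{-2}K^\beta\left(h\cdot\min\left(h\Lambda_h,\ d(1)K^{1/\alpha},\ d(1)^\beta V^{1/\alpha}\right)+\log\tfrac1\epsilon\right).$$

To prove the theorem, let $m=\lfloor n/\alpha\rfloor$ and let $\mu_1,\dots,\mu_\alpha$ be the empirical distributions of $\alpha$ disjoint groups of $m$ samples. Define
$$T(f)=\sum_C\mu_1(C)\cdots\mu_\alpha(C),\qquad \mathcal F_\rho=\{f\in\mathcal F:\|p_f\|_\alpha\leqslant\rho\}.$$

▶ **Proposition 11** (Deviation at one scale). *Let $q\geqslant2$, $A=h\Sigma_h+q$, $m\geqslant A/\tau$ and $\tau\leqslant\rho\leqslant1$. Put $\theta=\sqrt{A/(m\rho)}\leqslant1$. Then*
$$\Big\|\sup_{f\in\mathcal F_\rho}|T(f)-P(f)|\Big\|_{L^q}\lesssim\theta\rho^\alpha.$$

**Proof of Theorem 9.** Put $\|g\|_*=\sup_f|g(f)|/\max(P(f),\tau^\alpha)$. By [13, Lemma 4], $M(f)$ is the fraction of ordered $\alpha$-tuples of distinct sample indices on which $f$ is constant. Hence $M$ is the average of $T$ over all reorderings of the sample. By convexity, the $L^q$ norm of $\|M-P\|_*$ is at most that of $\|T-P\|_*$.

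Consider the scales $\rho=\min(1,2^i\tau)$ for $i\geqslant0$, each taken once. Every $f$ lies in $\mathcal F_\rho$ for some scale $\rho\leqslant2\max(\|p_f\|_\alpha,\tau)$. Summing Proposition 11 over the scales gives
$$\big\|\,\|M-P\|_*\big\|_{L^q}\lesssim\sum_\rho\sqrt{\frac A{m\rho}}\lesssim\sqrt{\frac A{m\tau}}.$$
Now apply Markov's inequality with $q=2+\ln\frac1\epsilon$. ◀

**Proof of Proposition 11.** All suprema are over $f\in\mathcal F_\rho$. Let $r_0=\sup\{r:d(r)\geqslant1\}$, and let $R$ be the largest power of two not exceeding $\min(r_0,K)$. Then $D(r)\geqslant r$ for $r\leqslant R$.

**Step 1: the $R$ largest errors.** Let $\mu$ be one of the $\mu_j$. Let $\Delta_r$ be the supremum of $|\mu(B)-p(B)|$ over the unions $B$ of at most $r$ cells of a single $f$. By Lemmas 6 and 7, Lemma 8 applies to these unions with $b=1$, $a=2er$ and $v=O(D(r)+r)$. Hölder's inequality gives $p(B)\leqslant\rho r^\beta$, so we may take $s=\min(1,\rho r^\beta)\geqslant\tau$.

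For $r\in\{1,2,4,\dots,R\}$ put $A_r=(hD(r)+q)r^{-\beta}$. Lemma 5(c) gives $\sum_rA_r\lesssim A$. We have $\ell\lesssim r^\beta A_r$ and $A_r/m\lesssim\rho$, and therefore
$$\|r^{-\beta}\Delta_r\|_{L^{\alpha q}}\lesssim\sqrt{\rho A_r/m}.$$

The $r$-th largest absolute entry of $(\mu-p)_f$ is at most $2\Delta_r/r$. Grouping the entries into dyadic blocks and using $\alpha\geqslant2$, we get
$$Z:=\sup_f\|(\mu-p)_f\|_{\alpha,R}\leqslant2\Big(\sum_r(r^{-\beta}\Delta_r)^\alpha\Big)^{1/\alpha}\leqslant2\Big(\sum_r(r^{-\beta}\Delta_r)^2\Big)^{1/2}.$$
By Minkowski's inequality,
$$\|Z\|_{L^{\alpha q}}\lesssim\sqrt{\rho A/m}=\rho\theta.\tag{1}$$
Write $Z_j$ for the value of $Z$ at $\mu=\mu_j$. These variables are independent and at most 2.

**Step 2: the case $r_0\leqslant K$.** Here $r_0<2R$, so Lemma 5(b) gives $V\leqslant4D(R)$. Define
$$T_j(f)=\sum_C\mu_1(C)\cdots\mu_j(C)\,p(C)^{\alpha-j},\qquad S_j=\sup_f|T_j(f)-P(f)|,$$
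so that $S_0=0$ and $T_\alpha=T$.

Fix $j$ and condition on $\mu_1,\dots,\mu_{j-1}$. Set $\nu_i=\mu_i$ for $i<j$ and $\nu_i=p$ for $i>j$, and let $w_f(C)=\prod_{i\ne j}\nu_i(C)$. Then
$$T_j(f)-T_{j-1}(f)=\sum_Cw_f(C)\,(\mu_j-p)(C).$$
Hölder's inequality gives
$$\|w_f\|_{1/\beta,R}\leqslant W:=(\rho+Z_1+\dots+Z_{j-1})^{\alpha-1}.$$
So fewer than $R$ entries of $w_f$ exceed $b:=WR^{-\beta}$. Note that $\tau^\alpha\leqslant b\lesssim1$. We split $w_f=(w_f-b)_++\min(w_f,b)$. By Hölder's inequality again, the first part contributes at most $WZ_j$.

The second part contributes $\mathbb E_{\mu_j}g_f-\mathbb E_pg_f$, where $g_f(x)=\min(w_f(C),b)$ for $x\in C$. We bound the covering numbers of these functions as in [12]. Let $E_f=\{(x,y):f(x)=f(y)\}$. Every factor of $w_f$ lies in $[0,1]$, so
$$\|g_f-g_{f'}\|_{L^1(Q)}\leqslant\sum_{i\ne j}(Q\otimes\nu_i)(E_f\triangle E_{f'}).$$
The sets $E_f$ have VC dimension at most $V$. Apply Sauer's lemma [14] and Lemma 7 to them, under the average of the measures $Q\otimes\nu_i$. This shows that Lemma 8 applies to $\{g_f\}$ with $a=e\alpha\tau^{-\alpha}$ and $v=O(V)$.

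Next, $\mathbb E_pg_f\leqslant T_{j-1}(f)\leqslant U:=\rho^\alpha+S_{j-1}$. We take $s=\min(1,U/b)\gtrsim\tau^\alpha$. Then $\ell\lesssim hD(R)+q\lesssim R^\beta A$, and so $b\ell/m\lesssim WA/m=W\rho\theta^2$. Thus the supremum of the second part has conditional $L^q$ norm at most a constant times
$$\theta\sqrt{U\rho W}+\theta^2\rho W\lesssim\theta(U+\rho W).$$

We now remove the conditioning. By (1), $\|W\|_{L^q}\lesssim\rho^{\alpha-1}$, and $W$ is independent of $Z_j$. Therefore
$$\|S_j\|_{L^q}\leqslant\|S_{j-1}\|_{L^q}+O(\theta)\left(\rho^\alpha+\|S_{j-1}\|_{L^q}\right).$$
Since $\theta\leqslant1$, induction on $j$ proves the claim.

**Step 3: the case $r_0>K$.** Now $R=K$. Put $v_j=(\mu_j-p)_f$ and expand
$$T(f)-P(f)=\sum_{\emptyset\ne J\subseteq\{1,\dots,\alpha\}}\ \sum_Cp(C)^{\alpha-|J|}\prod_{j\in J}v_j(C).$$

Outside its $K$ largest entries, $|v_j|$ is at most $Z_jK^{-1/\alpha}$. Also $\|v_j\|_1\leqslant2$. Hence $\|v_j\|_\alpha^\alpha\leqslant Z_j^\alpha+2\tau Z_j^{\alpha-1}$. By (1) and $\tau\leqslant\rho$, the $L^q$ norm of $\sup_f\|v_j\|_\alpha$ is $O(\rho\theta^\beta)=O(\rho\sqrt\theta)$. By Hölder's inequality and independence, each term with $|J|\geqslant2$ has a supremum of $L^q$ norm $O(\theta\rho^\alpha)$.

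For $J=\{j\}$ we write
$$p(C)^{\alpha-1}=\left(p(C)^{\alpha-1}-K^{1-\alpha}\right)_++\int_0^{K^{1-\alpha}}\mathbf 1\left[p(C)^{\alpha-1}>t\right]dt.$$
The first summand is non-zero on fewer than $K$ cells, so it contributes at most $\rho^{\alpha-1}Z_j$. For $t>(2^iK)^{1-\alpha}$ the indicator selects fewer than $2^iK$ cells. Since $K^{1-\alpha}=\tau^\alpha$, the integral contributes at most
$$\tau^\alpha\sum_{i\geqslant1}2^{1-i}\Delta_{2^iK}.\tag{2}$$

For $r=2^iK$ we have $D(r)+r\leqslant2^{i+1}D(K)$. We use Lemma 8 as in Step 1, with $s=1$ and
$$\ell\lesssim i2^i(hD(K)+q)\lesssim i2^iA/\tau.$$
As $\Delta_r\leqslant1$, this gives $\|\Delta_r\|_{L^q}\lesssim\sqrt{\ell/m}\lesssim\theta\sqrt{i2^i\rho/\tau}$. The series (2) therefore has $L^q$ norm $O(\theta\tau^\alpha\sqrt{\rho/\tau})=O(\theta\rho^\alpha)$. ◀

## 5 Lower Bounds

In this section $0<\delta\leqslant\delta_0$, where $\delta_0$ is a sufficiently small constant depending only on $\alpha$. We put $\kappa=3^{-\alpha}/600$.

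On a $(u,d)$-forest we give weight 2 to each center and weight $1/d$ to each leaf. Call this measure $\omega$, and let $\omega_i$ be its restriction to star $i$. Each $\omega_i$ has total mass 3. The *overlap* of a feature $f$ is
$$\Gamma(f)=\sum_C\Big(\omega(C)^\alpha-\sum_i\omega_i(C)^\alpha\Big)\geqslant0.$$
It measures how much $f$ merges different stars.

▶ **Definition 12** (Clean shattering). A $(u,d)$-forest is *cleanly shattered* if there are features $f_\sigma\in\mathcal F$, one for each assignment $\sigma$ of signs to the leaves, with two properties:

- $f_\sigma$ glues a leaf $y$ to its center exactly when $\sigma_y=+1$;
- $\mathbb E_\sigma\Gamma(f_\sigma)\leqslant\kappa u$ for uniformly random $\sigma$.

A single shattered star has no overlap, so it is cleanly shattered.

▶ **Lemma 13** (Clean forests are hard). *Suppose that a $(u,d)$-forest with $u\leqslant K/9$ is cleanly shattered. Then $n^*\gtrsim\delta^{-2}du$. If $\mathcal F$ is spread, then $n^*\gtrsim\delta^{-2}K^\beta du^{1/\alpha}$.*

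▶ **Lemma 14** (Extracting a clean forest). *Let $d(1)<\infty$. There are positive integers $d\leqslant d(1)$ and $u_0\leqslant K$ with*
$$du_0^{1/\alpha}\gtrsim h^{-\frac1{\alpha-1}}\Lambda_h$$
*such that for every $1\leqslant u\leqslant u_0$ some $(u,d)$-forest is cleanly shattered.*

The proof of Lemma 14 is in Appendix B. The next lemma is the known two-point bound for one feature (compare [1, 15]). We include its proof in Appendix C.

▶ **Lemma 15** (One feature). *If the members of $\mathcal F$ have unboundedly many cells, then $n^*\gtrsim\delta^{-2}K^\beta\log\frac1\epsilon$.*

These lemmas give the main lower bound and the classification.

▶ **Theorem 16** (Lower bound for every spread class). *If $\mathcal F$ is spread and $d(1)<\infty$, then*
$$n^*\gtrsim\delta^{-2}K^\beta\left(d(1)+h^{-\frac1{\alpha-1}}\Lambda_h+\log\tfrac1\epsilon\right).$$

**Proof.** For the first term, apply Lemma 13 to a single star. For the second, apply it to the forest of Lemma 14 with $u=\min(u_0,\lfloor K/9\rfloor)\geqslant u_0/18$. The third term is Lemma 15. ◀

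▶ **Theorem 17** (Four rates). *Fix $\delta\leqslant\delta_0$ and $\epsilon\leqslant\frac13$. For every class $\mathcal F$, the sample complexity $n^*$ grows with $h$ as in Table 1.*

**Proof.** Corollary 10 gives the upper bounds in the second and third rows. In the first row, truncation has no effect once $h$ is large, so $n^*$ is eventually constant. It is finite by the same corollary. The lower bound in the second row is Lemma 15.

In the third row, Lemma 5(b) shows that $d(r)\geqslant1$ for all $r$. So $\Lambda_{h'}\geqslant2^{h'/\alpha}$ for every $h'$. Apply Lemma 14 with $h'$ in place of $h$. Since $d\leqslant d(1)$, we get $u_0\to\infty$ as $h'\to\infty$. Hence some forest with exactly $\lfloor K/9\rfloor$ stars is cleanly shattered, and the first bound of Lemma 13 gives $n^*\gtrsim K$.

In the fourth row, that bound applies with $u=1$ and arbitrarily large $d$. ◀

The factor $h$ in the upper bound cannot be removed in general. The following is proved in Appendix C.

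▶ **Proposition 18** (Worst case for a given $V$). *For every $V\geqslant1$ there is a class with this value of $V$ such that, for all $h\geqslant20$,*
$$n^*\gtrsim\delta^{-2}K^\beta\left(Vh+\log\tfrac1\epsilon\right).$$

This matches Corollary 10 up to a constant, because $d(1)\leqslant V$.

**Proof of Lemma 13.** Take an estimator that uses $n^*$ samples. Replacing it by the pointwise median of $O(1)$ independent runs, we obtain an estimator with $n=O(n^*)$ samples that fails with probability at most $\kappa$.

**The distributions.** Let $0<\eta\leqslant\frac12$, to be chosen below. Define a measure $\omega_\sigma$ as follows. A leaf $y$ has weight $(1+\eta\sigma_y)/d$. Each center has the weight that keeps the total of its star equal to 3. Then $|\omega_\sigma-\omega|\leqslant\eta\omega$ pointwise. Let
$$p_\sigma=x\,\omega_\sigma+(1-3ux)\,\nu.$$

- For the first bound take $x=1/(3u)$, so that $\nu$ plays no role.
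- For the second bound take $x=\tau u^{-1/\alpha}$. Let $\nu$ be uniform on a large finite set on which all the $f_\sigma$ are injective.

Since $(K/u)^\beta\geqslant3$, both choices satisfy $3ux\leqslant1$ and $x^\alpha u\geqslant\tau^\alpha$.

Put $Q_\sigma(f)=\sum_C\omega_\sigma(C)^\alpha$ and $Q(f)=\sum_C\omega(C)^\alpha$. Every center has $\omega_\sigma$-weight at least 1, so $Q_\sigma(f)\geqslant u$. Under $p_\sigma$ we thus have $P(f)\geqslant x^\alpha Q_\sigma(f)\geqslant\tau^\alpha$, and truncation has no effect.

Let $\mathcal F^*$ be the set of those $f_\sigma$ whose overlap is at most $u/32$. By Markov's inequality, $f_\sigma\in\mathcal F^*$ with probability at least $1-32\kappa$. On $\mathcal F^*$ we have $Q(f)\lesssim u$ and $Q_\sigma(f)\lesssim u$. If the support of $\nu$ is large enough, then $x^{-\alpha}P(f)\leqslant Q_\sigma(f)+\delta u$ for all $\sigma$ and all $f\in\mathcal F^*$. So, when the estimator succeeds, $\hat Q(f)=x^{-\alpha}2^{(1-\alpha)\hat H(f)}$ satisfies
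$$|\hat Q(f)-Q_\sigma(f)|\lesssim\delta u\quad\text{for all }f\in\mathcal F^*.\tag{3}$$

**Linearization.** Let $C_z$ denote the cell of $f$ that contains $z$. For a leaf $y$ of star $i$, with center $a_i$, define
$$c_y(f)=\omega_i(C_y)^{\alpha-1}-\omega_i(C_{a_i})^{\alpha-1},\qquad \Phi_\sigma(f)=\frac1d\sum_y\sigma_yc_y(f).$$
Then $|c_y|\leqslant3^\alpha$ and $|\Phi_\sigma|\leqslant3^\alpha u$.

By Taylor's formula, $(Q_\sigma(f)-Q(f))/(\alpha\eta)$ is within $O(\eta Q(f))$ of the same expression $\Phi_\sigma(f)$ with $\omega$ in place of each $\omega_i$. This replacement changes the expression by at most
$$\sum_C\sum_i\omega_i(C)\left(\omega(C)^{\alpha-1}-\omega_i(C)^{\alpha-1}\right)=\Gamma(f).$$
Combining this with (3), on success we have for all $f\in\mathcal F^*$
$$\left|\frac{\hat Q(f)-Q(f)}{\alpha\eta}-\Phi_\sigma(f)\right|\leqslant\frac u{32}+O\left(\eta+\frac\delta\eta\right)u\leqslant\frac u{16}.\tag{4}$$
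The last inequality holds when $\eta$ is a large constant times $\delta$ and $\delta_0$ is small. We fix $\eta$ in this way.

**Decoding.** Let $\sigma$ be uniformly random, and consider the feature $f_\sigma$. If $\sigma_y=+1$, then $c_y(f_\sigma)=0$. If $\sigma_y=-1$, then $\omega_i(C_y)\leqslant1$ and $\omega_i(C_{a_i})\geqslant2$, so $c_y(f_\sigma)\leqslant-1$. Hence $\mathbb E\,\Phi_\sigma(f_\sigma)\geqslant u/2$.

Let $\hat f$ maximize $\hat Q-Q$ over $\mathcal F^*$. By (4), $\Phi_\sigma(\hat f)\geqslant\Phi_\sigma(f_\sigma)-u/8$, except with probability at most $33\kappa$. Therefore
$$\mathbb E\,\Phi_\sigma(\hat f)\geqslant\frac u2-\frac u8-33\kappa\cdot2\cdot3^\alpha u\geqslant\frac u4.$$

**Information.** We finish with a standard argument of Assouad type. Let $m_y$ be the conditional mean of $\sigma_y$ given the sample $X^n$. Since $\hat f$ depends on $\sigma$ only through the sample,
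$$\frac u4\leqslant\frac1d\sum_y\mathbb E\left[m_yc_y(\hat f)\right]\leqslant\frac{3^\alpha}d\sum_y\mathbb E|m_y|.$$
There are $ud$ leaves, so the Cauchy–Schwarz inequality gives $\sum_y\mathbb E\,m_y^2\gtrsim ud$. By independence of the signs and Pinsker's inequality,
$$I(\sigma;X^n)\geqslant\sum_yI(\sigma_y;X^n)\gtrsim ud.$$

On the other hand, let $p_0=x\omega+(1-3ux)\nu$. Then $\chi^2(p_\sigma\|p_0)\leqslant3ux\eta^2$, so $I(\sigma;X^n)\lesssim nux\eta^2$. We conclude that $n\gtrsim d/(x\delta^2)$. The two values of $x$ give the two bounds. ◀

## 6 Conclusion

The entropy-dependent bound of [13] holds simultaneously over a class, up to a factor $O(h)$, exactly when the class shatters only boundedly many pairs. Otherwise the sample size is at least of order $2^h$. For spread classes, shattered star forests also determine the cost at each finite $h$, up to a polynomial in $h$.

For an individual spread class our bounds differ by a factor of at most $O(h^{2+1/(\alpha-1)})$, and we have not closed this gap. We also have not optimized the dependence on $\alpha$. Non-integer orders, and a formula at finite $h$ for classes that are not spread, remain open.

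## A Proofs of Lemmas 5, 6 and 7

**Proof of Lemma 5.** A shattered graph has no cycle, because gluing all but one edge of a cycle also glues the last edge. Next, in a shattered union of disjoint stars, the $i$-th largest star has at most $d(i)$ edges. So $r$ such stars have at most $D(r)$ edges in total.

(a) Root each tree, and associate each edge with its child. At most $r$ edges have their child in the given set. The other edges have their parent in the set and their child outside it, so they form at most $r$ disjoint stars.

(b) The first inequality is immediate. For the second, split the edges of a rooted forest according to the parity of the depth of the parent. Each part is a union of disjoint stars.

(c) We have $D(r)\leqslant\Lambda_h\sum_{i\leqslant r}i^{-1/\alpha}\leqslant\Lambda_hr^\beta/\beta$. In the dyadic sum, $d(i)$ has a coefficient of at most $\sum_{j:2^j\geqslant i}2^{-j\beta}\lesssim i^{-\beta}$.

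(d) For $r\leqslant K$, monotonicity gives $\Sigma_h\geqslant r\cdot d(r)r^{-\beta}=d(r)r^{1/\alpha}$. The first two upper bounds follow from $d(r)r^{-\beta}\leqslant\Lambda_h/r$ and from $d(r)\leqslant d(1)$. For the third, use $d(r)\leqslant d(1)$ when $r\leqslant V/d(1)$ and $d(r)\leqslant V/r$ otherwise. Both partial sums are $O(d(1)^\beta V^{1/\alpha})$. ◀

**Proof of Lemma 6.** Choose an anchor in each non-empty set $C_i\cap Y$. There are at most $(N+1)^r$ choices, including the choice of which sets are empty.

Given the anchors, the tuple is determined by the gluing pattern on the at most $rN$ pairs that join an anchor to a point of $Y$. By Lemma 5(a) and Sauer's lemma, there are at most $(erN/E)^E$ such patterns. Finally,
$$(N+1)^r\leqslant(2rN/E)^r(E/r)^r\leqslant(2erN/E)^E.$$
Multiplying the two counts proves the lemma. ◀

**Proof of Lemma 7.** Suppose that $k$ members of the family are pairwise more than $\eta$ apart. With positive probability, $N=\lceil v+2\eta^{-1}\ln k\rceil$ independent points from $Q$ separate all of them. Thus $k\leqslant(aN/v)^{2v}$.

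For $t=v^{-1}\ln k$ this gives $t\leqslant2\ln(a/\eta)+2\ln(2+2t)$, so $t=O(\ln(a/\eta))$. A maximal separated subfamily is the required cover. ◀

## B Proof of Lemma 14

**Proof.** Choose $r\leqslant K$ with $d(r)r^{1/\alpha}=\Lambda_h$, and put $d_0=d(r)$. Take a shattered $(r,d_0)$-forest. It has $N=rd_0$ edges and a vertex set $Y$ with $|Y|\leqslant2N$. Let $\omega^0$ be its weight measure, which has total mass $3r$. Put
$$L=3(24h)^{1/\beta}.$$
Call a cell *heavy* if its $\omega^0$-weight exceeds $L$. Each feature has at most $t=\lfloor3r/L\rfloor$ heavy cells.

**Fixing the heavy cells.** We claim that the collection of traces of heavy cells on $Y$ takes at most $2^{N/2}$ values as $f$ varies. This is clear if $t=0$.

Otherwise, Lemma 5(c) and the choice of $r$ give
$$D(t)+t\leqslant2N(t/r)^\beta+t\leqslant E:=3N(t/r)^\beta\leqslant\frac N{8h}.$$
Apply Lemma 6 with $t$ cells and $2N$ points. Since $tN/E\leqslant r/3$, the number of values is at most
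$$(4etN/E)^{2E}\leqslant(4K)^{2E}\leqslant2^{4hE}\leqslant2^{N/2}.$$

All $2^N$ gluing patterns occur on the forest. So some subclass $\mathcal F'$, whose members all have the same heavy traces, realizes at least $2^{N/2}$ patterns. We have $\sum_{i\leqslant N/10}\binom Ni\leqslant2^{0.47N}<2^{N/2}$. By Sauer's lemma, $\mathcal F'$ shatters a set of more than $N/10$ of the edges.

No edge of this set has an endpoint in a heavy trace. Indeed, such an edge would be glued by all members of $\mathcal F'$ or by none.

**Equalizing the stars.** The stars that retain fewer than $d_0/20$ edges account for at most $N/20$ edges. Hence $r_1\geqslant r/20$ stars retain at least $d=\lceil d_0/20\rceil$ edges each. Trim them to an $(r_1,d)$-forest, which is still shattered by $\mathcal F'$.

The weight measure $\omega$ of this forest satisfies $\omega\leqslant20\omega^0$ and vanishes on the heavy traces. Therefore
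$$\omega(C)\leqslant20L\quad\text{for every cell }C\text{ of every }f\in\mathcal F'.\tag{5}$$

**Thinning.** Put $B=(3\alpha)^\alpha$, $\gamma=\kappa/(6B)$ and
$$u_0=\max\left(1,\left\lfloor\frac{\gamma r_1}{20L}\right\rfloor\right).$$
Then $u_0\leqslant K$ and
$$du_0^{1/\alpha}\gtrsim d_0(r/L)^{1/\alpha}\gtrsim h^{-1/(\alpha-1)}\Lambda_h.$$

For $u=1$ any one star is cleanly shattered. For $2\leqslant u\leqslant u_0$, select $u$ of the $r_1$ stars uniformly at random, and put $\pi=u/r_1$. By (5), $\pi\,\omega(C)\leqslant\gamma\leqslant\frac12$.

Fix $f\in\mathcal F'$. Its overlap on the selected forest is the sum of $\omega_{i_1}(C)\cdots\omega_{i_\alpha}(C)$ over all cells $C$ and all tuples of selected stars that are not all equal. A tuple with $k$ distinct stars is selected with probability at most $\pi^k$. There are at most $\alpha^\alpha$ patterns of equalities among the indices, and each $\omega_i(C)$ is at most 3. So the expected overlap is at most
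$$B\sum_C\sum_{k=2}^\alpha\left(\pi\,\omega(C)\right)^k\leqslant2B\gamma\sum_C\pi\,\omega(C)=6B\gamma u=\kappa u.$$

Now choose a feature $f_\sigma\in\mathcal F'$ for each sign pattern $\sigma$ on the $(r_1,d)$-forest, and average the last bound over $\sigma$. There are then a selection of stars, and a setting of the signs outside it, for which the average overlap over the remaining signs is at most $\kappa u$. This selection is cleanly shattered. ◀

## C Proofs of Lemma 15 and Proposition 18

**Proof of Lemma 15.** Take $f$ with many cells. Let $p$ put mass $\tau\leqslant\frac14$ on one point and spread the rest uniformly over points in many other, distinct cells. Define $p'$ in the same way with mass $2^{3\delta}\tau$.

As the number of cells grows, the two truncated entropies tend to $h$ and $h-3\delta/\beta$. So an estimator distinguishes $p$ from $p'$ with both errors at most $\epsilon$. By data processing,
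$$n\,\mathrm{KL}(p'\|p)\geqslant(1-2\epsilon)\ln\frac{1-\epsilon}\epsilon\gtrsim\log\frac1\epsilon.$$
Finally, $\mathrm{KL}(p'\|p)\leqslant\chi^2(p'\|p)\lesssim\tau\delta^2$. ◀

**Proof of Proposition 18.** We use a product of $V$ hidden-coordinate problems, each of the kind used in [15]. Take disjoint infinite blocks $B_{ij}$ for $1\leqslant i\leqslant V$ and $j\geqslant1$. For $z\in\mathbb N^V$, let $f_z$ map $A_z=\bigcup_iB_{iz_i}$ to a single value and leave all other points alone.

Any shattered set of pairs lies inside some $A_z$. Its pattern under $f_{z'}$ depends only on the set $\{i:z'_i=z_i\}$, so it has at most $V$ elements. One pair in each $B_{i1}$ attains this size. Lemma 15 supplies the term $\log\frac1\epsilon$.

Put $J=\lfloor1/\tau\rfloor$ and $\eta=9\delta\leqslant1$. Let $p_0$ give mass $1/(JV)$ to each block with $j\leqslant J$, spread uniformly over many of its points. For $z\in\{1,\dots,J\}^V$, obtain $p_z$ by multiplying the masses on $A_z$ by $1+\eta$ and all other masses by $1-\eta/(J-1)$. Then $\chi^2(p_z\|p_0)\leqslant2\eta^2/J\lesssim\tau\delta^2$.

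As the number of points per block grows, $\|(p_z)_{f_{z'}}\|_\alpha$ tends to $p_z(A_{z'})$. This equals $(1+\eta)/J$ for $z'=z$. It is at most $(1+\eta/2)/J$ when $z'$ agrees with $z$ in at most half of the coordinates. Since $1/J\geqslant\tau$, in the limit the truncated entropies in these two cases differ by at least
$$\log\frac{1+\eta}{1+\eta/2}\geqslant\frac\eta3=3\delta.$$

So with probability at least $\frac23$, the minimizer of $\hat H(f_{z'})$ over $z'\in\{1,\dots,J\}^V$ agrees with $z$ in more than half of the coordinates. For uniform $z$, a fixed guess does this with probability at most $2^VJ^{-V/2}$. Fano's inequality gives, for $h\geqslant20$,
$$n\tau\delta^2\gtrsim I(z;X^n)\geqslant\tfrac23V\left(\tfrac12\log J-1\right)-1\gtrsim Vh.$$
◀

## D Examples

**Thresholds and bin offsets.** Consider $\mathbf 1[x\leqslant t]$ for $t\in\mathbb R$, or $\lfloor x+t\rfloor$ for $0\leqslant t<1$. The value at each point changes at most once as $t$ increases. So $N$ pairs show at most $2N+1$ patterns, and $V\leqslant2$.

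**Bin widths.** The cells of $\lfloor sx\rfloor$ are intervals. Among three leaves of a star, two lie on the same side of the center, and gluing the farther one also glues the nearer one. Hence $d(1)\leqslant2$.

To see that $V=\infty$, take the pairs $\{8^i,8^i+\frac12\}$ for $1\leqslant i\leqslant r$. Given bits $b_1,\dots,b_r$, let $s=1+\frac12\sum_jb_j8^{-j}$. The fractional part of $s8^i$ lies in $[\frac{b_i}2,\frac{b_i}2+\frac1{14}]$, and $\frac s2\in[\frac12,\frac{15}{28}]$. So the $i$-th pair is glued exactly when $b_i=0$.

**Merging $k$ ranges.** On $\mathbb Z$, consider the maps that collapse at most $k$ disjoint finite intervals and leave the other points alone. This class is spread. As above, $d(1)\leqslant2$. The pairs $\{2i,2i+1\}$ for $1\leqslant i\leqslant k$ are shattered, so $d(k)\geqslant1$.

On the endpoints of $N$ pairs, the induced partition is determined by the first and last points of its non-singleton cells. A shattered set of $N$ pairs therefore satisfies $2^N\leqslant\sum_{i\leqslant2k}\binom{2N}i$, which gives $V=O(k)$. By Lemma 5(d), both $\Lambda_h$ and $\Sigma_h$ are $\Theta(k^{1/\alpha})$ when $k\leqslant K$. For $\delta\leqslant\delta_0$ and $\epsilon=\frac13$, Theorems 9 and 16 give
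$$h^{-\frac1{\alpha-1}}\,k^{1/\alpha}\ \lesssim\ \frac{\delta^2\,n^*}{K^{1-1/\alpha}}\ \lesssim\ h\,k^{1/\alpha}.$$
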